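# Forgetting One Example Is Not One Step: Tight Smoothed Complexity of Decremental SVM Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

The decremental algorithm of Cauwenberghs and Poggio removes a training example from a support vector machine exactly, by lowering its multiplier to zero. It takes one step whenever a retained example reaches or leaves the margin. To our knowledge, no polynomial bound on the number of steps has been proved, in the worst case or under perturbation. We determine the smoothed complexity for the linear soft-margin SVM without offset. For $n$ arbitrary examples in the unit ball, perturbed by Gaussian noise of standard deviation $\sigma$, a deletion takes $O(n\sigma^{-1}\log(1+\sqrt C))$ expected steps, where $C$ is the hinge weight. Up to logarithms, $n$ can be replaced by the number of support vectors. For $\sigma$ between exponentially small and about $1/n$, we prove a lower bound that matches in both $n$ and $\sigma$ up to logarithms. Without perturbation, one deletion can take $2^{\Omega(n)}$ steps.

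## 1 Introduction

Machine unlearning asks for the model that training would have produced without a given example. Retraining achieves this, but discards the work already done. One of the earliest exact alternatives is the decremental SVM algorithm [1]. The same procedure computes leave-one-out predictions and, run backwards, trains an SVM online.

The algorithm follows a piecewise linear path from the trained model to the retrained one. The cost of a step is well understood [2], but the number of steps is not. A retained example can enter and leave the margin many times, and counting active sets gives only an exponential bound. The problem we study is how many steps one deletion takes when the data are adversarial but slightly noisy.

We make three contributions.

1. **A smoothed upper bound.** A deletion takes $\tilde O(n/\sigma)$ expected steps, however ill-conditioned the unperturbed data are.
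2. **Dependence on support vectors.** The bound improves to $\tilde O((s+1)/\sigma)$, where $s$ is the expected peak number of support vectors.
3. **A matching lower bound.** Some instances need $\tilde\Omega(n/\sigma)$ expected steps, with the same weight on every example.

## 2 Related Work

### 2.1 Unlearning by changing sample weights

Laskov et al. [2] analyze the convergence and per-step cost of the algorithm of [1]. Karasuyama and Takeuchi [3] extend it to batches. For ridge regression, Zhao, Mohammadi Amiri and Magdon-Ismail [4] express the effect of reweighting a forget set through a forget self-leverage and a retain cross-leverage. We use the analogous split on each piece of the SVM path, and keep their names.

### 2.2 Length of solution paths

Regularization paths can be exponentially long for the SVM [5] and the Lasso [6]. Li and Singer [7] prove a smoothed polynomial bound for the Lasso and suggest SVM paths as a further target. Sharma [8] bounds the expected Lasso path length by conditioning on all but one column and counting Gaussian zero crossings. We also count crossings. Two further difficulties arise here: a margin violator keeps acting on the solution, and the deletion path can be very long in Euclidean distance.

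### 2.3 Smoothed and random linear programs

For large $C$, the deletion path resembles the shadow-vertex path studied by Spielman and Teng [9]. Huiberts, Lee and Zhang [10] prove a shadow bound with noise dependence $\sigma^{-3/2}$. Bach and Huiberts [11] reach $\sigma^{-1/2}$ by randomizing the path and controlling both slacks and multipliers. Our upper bound also plays these two quantities against each other, along a path that the deletion request dictates.

Our lower bound uses folding as in Ben-Tal and Nemirovski [12], which [10] also uses. It combines this with a dimension$^{3/2}$ pivot count of the kind Borgwardt [13] found for random programs. We prove the versions we need.

## 3 Problem Setup

Absorb the labels into the examples $x_0,\dots,x_n\in\mathbb R^d$. The SVM minimizes
$$\tfrac12\|w\|^2+C\sum_{i=0}^n(1-x_i^\top w)_+ .$$
The example to be forgotten is $x_0$. Let $\alpha_0\in[0,C]$ be its multiplier.

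**The deletion path.** Define
$$W(z)=\arg\min_w\ \tfrac12\|w-z\|^2+C\sum_{i=1}^n(1-x_i^\top w)_+,\qquad w(t)=W(tx_0).$$
Then $w(\alpha_0)$ is the trained model and $w(0)$ is the retrained model. Write $m_j(t)=x_j^\top w(t)$. Among the retained examples, those with $m_j=1$ form the margin set $M(t)$, and those with $m_j<1$ form the violator set $V(t)$. The support vectors are $S(t)=M(t)\cup V(t)$.

A *migration* of example $j\ge1$ is a boundary point in $(0,\alpha_0)$ of $\{t:m_j(t)>1\}$ or of $\{t:m_j(t)<1\}$. The algorithm performs one rank-one update per migration, at a cost of $O(nd)$ operations. Let $N$ be the total number of migrations.

**The smoothed model.** An adversary chooses $C$ and means with $\|\bar x_i\|\le1$. The data are $x_i=\bar x_i+\sigma g_i$, with independent $g_i\sim\mathcal N(0,I_d)$. We assume $\sigma\le d^{-1/2}$, so that the noise has at most unit scale. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

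## 4 Migration Analysis

### 4.1 Upper bounds through leverage

Let $P$ be the orthogonal projector onto $\operatorname{span}\{x_i:i\in M(t)\}^\perp$, and set $K_{ij}=x_i^\top Px_j$. At all but finitely many times,
$$\dot m_j=K_{j0},\qquad \dot m_0=K_{00}\ge0,\qquad |K_{j0}|\le\sqrt{K_{jj}K_{00}}. \tag{1}$$
Thus the retain cross-leverage $K_{j0}$ moves the retained margins, and the forget self-leverage $K_{00}$ moves the forgotten one.

For $0<\eta\le1/2$, put $\delta_j^\pm=\eta^{-1}\mathbf 1\{0<\pm(m_j-1)<\eta\}$ and $\rho_j=1+\|x_j\|$. Define
$$A^\pm(t)=\mathbb E\sum_{j=1}^n\delta_j^\pm\rho_jK_{jj},\qquad B^\pm(t)=\mathbb E\sum_{j=1}^n\delta_j^\pm K_{00}/\rho_j .$$

**Lemma 1 (Counting migrations).**
$$\mathbb EN\le\liminf_{\eta\to0}\sum_\pm\int_0^C\sqrt{A^\pm(t)B^\pm(t)}\,dt .$$

**Lemma 2 (Leverage bounds).** Let $\tau_+=t$ and $\tau_-=C$. There are functions $0\le\beta^\pm\le2$, independent of $\eta$, with $\int_0^C\beta^\pm\lesssim\log(2+C)$ and
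$$A^\pm(t)\lesssim\frac{n}{\sigma\tau_\pm},\qquad B^\pm(t)\lesssim\frac{n\tau_\pm}{\sigma t}\,\beta^\pm(t).$$

The first bound says that multipliers rarely sit near $0$ or $C$. The second uses the fact that the forgotten margin moves in only one direction. Neither requires the margin vectors to be well conditioned.

**Theorem 1 (Smoothed cost of a deletion).**
$$\mathbb EN\lesssim\frac n\sigma\log(1+\sqrt C).$$

The proofs are in Appendices A.1–A.3. An insertion traverses a deletion path backwards, so linearity of expectation gives the following.

**Corollary 1 (Validation and online training).** Exact leave-one-out validation takes $O(n^2\sigma^{-1}\log(1+\sqrt C))$ expected migrations. So does incremental training in any fixed order.

Examples that stay far from the margin should contribute little to the cost. Appendix A.4 confirms this.

**Theorem 2 (Dependence on support vectors).** Let $s=\mathbb E\max_{0\le t\le C}|S(t)|$. Then
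$$\mathbb EN\lesssim\frac{s+1}{\sigma}\log^3(2+n+C).$$

### 4.2 A matching lower bound

**Theorem 3 (Tightness).** There is an absolute constant $\kappa$ with the following property. Suppose $\sigma\le1/\kappa$ and
$$\kappa\log(1/\sigma)\le n\le\frac1{\kappa\sigma\log^4(1/\sigma)} .$$
Then, for $C=\sigma^{-2}$, there are a dimension $d\le n$ and means in the unit ball such that
$$\mathbb EN\gtrsim\frac{n}{\sigma\log^7(1/\sigma)} .$$

The proof is in Appendices A.5–A.6. A set of $O(\log(1/\sigma))$ examples folds the deletion path into about $1/(\sigma\sqrt n)$ sweeps of one coordinate. That coordinate drives a random block of examples, which responds to each sweep with about $n^{3/2}$ migrations. Since $s\le n$, the same instance shows that Theorem 2 is tight up to logarithms.

Taking $\sigma=e^{-n/\kappa}$ and fixing an outcome of the noise settles the worst case.

**Corollary 2 (Unperturbed data).** Deleting one example can take $2^{\Omega(n)}$ migrations.

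## 5 Limitations and Discussion

The model has no unregularized offset, unlike the formulation in [1]. Noise is added to the feature vectors, so the upper bounds do not cover a nonlinear kernel applied to perturbed inputs. The deleted index is fixed before the noise is drawn. For an adaptively chosen index, we obtain only the bound of Corollary 1. We prove tightness for $d$ proportional to $n$ and $\sigma$ below about $1/n$. Better bounds may hold in low dimension or under larger noise.

## 6 Conclusion

Exact decremental unlearning of a linear SVM is exponential in the worst case and polynomial under small perturbations. In the small-noise range, its smoothed complexity is $\tilde\Theta(n/\sigma)$ steps per deletion.

## A Proofs

### A.1 Auxiliary identities and proof of Lemma 1

The points $z$ that give a fixed pair $(M,V)$ form a convex set. On that set, $W(z)$ is the projection of $z+C\sum_{i\in V}x_i$ onto $\{w:x_i^\top w=1,\ i\in M\}$. Hence the proximal map $W$ is continuous and piecewise affine, with linear part $P$. This gives (1).

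Let $W_j$ and $P_j$ be the corresponding objects with example $j$ omitted. Put $z_j^+=tx_0$ and $z_j^-=tx_0+Cx_j$. A hinge is locally affine away from its kink, and a local minimizer of a strictly convex function is its unique minimizer. Therefore
$$\pm(m_j-1)>0\iff\pm\big(x_j^\top W_j(z_j^\pm)-1\big)>0. \tag{2}$$
When these inequalities hold, $w(t)=W_j(z_j^\pm)$ and $P=P_j(z_j^\pm)$.

Define $\Psi(t)=K_{00}/(1+\|w(t)\|)$. Define $\Psi_j^\pm$ in the same way from $W_j(z_j^\pm)$ and $P_j(z_j^\pm)$. Each of these functions is at most $\|x_0\|^2$ and satisfies
$$\int_0^C\Psi\,dt\le2\|x_0\|\log(1+C\|x_0\|). \tag{3}$$
Indeed, $\mu=x_0^\top w/\|x_0\|$ is nondecreasing, increases by at most $C\|x_0\|$, and obeys $\Psi\le\|x_0\|\dot\mu/(1+|\mu|)$.

*Proof of Lemma 1.* Each migration of $j$ is the endpoint of an affine piece on which $\pm(m_j-1)$ grows from zero. For small $\eta$, this piece contributes exactly one to $\int\delta_j^\pm|\dot m_j|\,dt$. Apply Fatou's lemma, then (1) and Cauchy–Schwarz. ∎

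### A.2 Proof of Lemma 2

**The bound on $A^+$.** Let $H(m)=\min\{1,(1+\eta-m)_+/\eta\}$ and $H_j^+=H(x_j^\top W_j(tx_0))$. View $H_j^+$ as a function of $g_0$. By (2), its derivative in direction $x_j$ is $-t\sigma\delta_j^+K_{jj}$ almost everywhere. Gaussian integration by parts gives
$$t\sigma\,\mathbb E[\delta_j^+\rho_jK_{jj}]\le\mathbb E[H_j^+Y_j^+],\qquad Y_j^+=\rho_j|x_j^\top g_0|. \tag{4}$$

**The bound on $A^-$.** Let $m(x)=x^\top W_j(tx_0+Cx)$ and $H_j^-=\min\{1,(1-m(x_j))_+/\eta\}$. Where $\delta_j^-\ne0$, almost everywhere,
$$x_j^\top\nabla m(x_j)=m_j+CK_{jj}\ge CK_{jj}.$$
Integrate by parts in $x_j$ against the vector field $\rho_jx_j$, whose divergence is $d\rho_j+\|x_j\|$. This gives
$$C\sigma\,\mathbb E[\delta_j^-\rho_jK_{jj}]\le\mathbb E[H_j^-Y_j^-],\qquad Y_j^-=\big|\rho_j(x_j^\top g_j-\sigma d)-\sigma\|x_j\|\big|. \tag{5}$$

Since $\sigma\sqrt d\le1$, for $p\ge1$ we have $\|\rho_j\|_{L^p}\lesssim\sqrt p$ and $\|\sigma(\|g_j\|^2-d)\|_{L^p}\lesssim p$. Hence
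$$\|Y_j^\pm\|_{L^p}\lesssim p^{3/2}. \tag{6}$$
As $0\le H_j^\pm\le1$, summing (4) and (5) over $j$ proves the first claim.

**The bound on $B^\pm$.** Write $z=z_j^\pm=tx_0+ax_j$ with $a\in\{0,C\}$. Let $\tau=\sqrt{t^2+a^2}\le\sqrt2\,\tau_\pm$. Condition on $z$ and on all examples other than $x_0,x_j$. This fixes $W_j=W_j(z)$ and $P_j=P_j(z)$. The vector $g=(tg_j-ag_0)/\tau$ is still standard Gaussian, and
$$x_j=\mathbb E[x_j\mid z]+\frac{\sigma t}\tau g,\qquad x_0=\mathbb E[x_0\mid z]-\frac{\sigma a}\tau g .$$

If $W_j=0$, then $\delta_j^\pm=0$. Otherwise let $\zeta=g^\top W_j/\|W_j\|$, which has the standard normal density $\varphi$. By (2), the event $\delta_j^\pm\ne0$ confines $\zeta$ to an interval $J$ of length $\eta\tau/(\sigma t\|W_j\|)$. On this event $\|x_j\|\|W_j\|\ge1/2$, so $1/\rho_j\le2\|W_j\|/(1+\|W_j\|)$.

The function $Q(\zeta)=\mathbb E[x_0^\top P_jx_0\mid\zeta]$ is a nonnegative polynomial of degree at most two. Under our conditioning,
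$$\mathbb E[\delta_j^\pm K_{00}/\rho_j]\le\frac{2\tau}{\sigma t(1+\|W_j\|)}\cdot\frac1{|J|}\int_J\varphi Q . \tag{7}$$
Writing $Q$ as a square plus a nonnegative constant shows that $Q(\zeta)\le(1+\zeta^2)\mathbb EQ$. Thus $\varphi Q\le\mathbb EQ$. The second claim follows with $\beta^\pm=n^{-1}\sum_j\mathbb E\Psi_j^\pm$, using (3) and $\mathbb E\|x_0\|^2\le2$. ∎

### A.3 Proof of Theorem 1

Lemmas 1 and 2 give $\mathbb EN\lesssim\frac n\sigma\sum_\pm\int_0^C\sqrt{\beta^\pm(t)/t}\,dt$. For any $\beta\ge0$, splitting at $t=1$ and applying Cauchy–Schwarz gives
$$\int_0^C\sqrt{\beta/t}\,dt\le2\sqrt{\min(1,C)\sup\beta}+\Big(\log_+C\int_0^C\beta\Big)^{1/2}. \tag{8}$$
For $\beta=\beta^\pm$, this is $O(\log(1+\sqrt C))$. ∎

### A.4 Proof of Theorem 2

Let $L=\log(2+n+C)$. By Lemma 2, the integrand in Lemma 1 is $O(n/(\sigma\sqrt t))$ uniformly in $\eta$. We may therefore replace $A^\pm$ and $B^\pm$ by their limits superior as $\eta\to0$.

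By (2), $\limsup H_j^\pm\le\mathbf 1\{j\in S\}$. Truncate $Y_j^\pm$ at a large multiple of $L^{3/2}$. By (6), the discarded parts have total expectation $O(1)$. Hence (4) and (5) give
$$A^\pm\lesssim(s+1)L^{3/2}/(\sigma\tau_\pm). \tag{9}$$

In (7), the average tends to $\varphi(\zeta_0)Q(\zeta_0)$, where $\zeta_0$ is the value at which $x_j^\top W_j=1$. If $|\zeta_0|>4\sqrt L$, this is $O(e^{-4L}\mathbb EQ)$. Otherwise, $\varphi$ varies by a bounded factor within distance $L^{-1/2}$ of $\zeta_0$. We treat the two signs separately in this case.

*The minus sign.* The endpoint value of a nonnegative quadratic on an interval is at most a constant times its average. So
$$\varphi(\zeta_0)Q(\zeta_0)\lesssim\sqrt L\,\mathbb E[Q(\zeta)\mathbf 1\{\zeta<\zeta_0\}].$$
The event $\zeta<\zeta_0$ is the event $j\in V$, on which $\Psi_j^-=\Psi$.

*The plus sign.* Here $Q$ is constant. For deterministic $w$, let $\pi_j(w)=\Pr(x_j^\top w\le1)$. Then
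$$\varphi(\zeta_0)\lesssim\sqrt L\,\pi_j(W_j)\,(1-\pi_j(W_j)).$$
The last factor is the conditional probability of $j\notin S$. On that event, $W_j=w(t)$ and $\Psi_j^+=\Psi$.

With $\Pi=\sum_{j\notin S}\pi_j(w(t))$, these estimates give
$$B^\pm\lesssim\frac{\tau_\pm}{\sigma t}\Big(\sqrt L\,\mathbb E[(|S|+\Pi)\Psi]+\frac1{1+C}\Big). \tag{10}$$

We bound $\Pi$ by a variant of the stable-compression arguments in [14, 15]. Condition on $x_0$. Put $\chi_j=1/(1-\pi_j(w(t)))$ for $j\notin S$, and $\chi_j=0$ otherwise. For $I\subseteq[n]$, let $w^I$ be the solution with the examples in $I$ omitted. As in (2), $I\cap S=\emptyset$ exactly when $x_j^\top w^I>1$ for all $j\in I$, and then $w(t)=w^I$. Independence gives $\mathbb E\prod_{j\in I}\chi_j\le1$. Averaging over all $I$ yields
$$1\ge\mathbb E\prod_{j=1}^n\frac{1+\chi_j}2\ge\mathbb E\,e^{\Pi/3-|S|},$$
because $1+\pi/2\ge e^{\pi/3}$ on $[0,1]$. Consequently $\mathbb E[(\Pi-3|S|-6L)_+\mid x_0]\le3e^{-2L}$.

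Since $\Psi\le\|x_0\|^2$, (10) becomes $B^\pm\lesssim\tau_\pm\beta(t)/(\sigma t)$, where
$$\beta(t)=\sqrt L\,\mathbb E[(|S|+L)\Psi]+\frac1{1+C}.$$
Truncate $\|x_0\|$ at a large multiple of $\sqrt L$ and use (3). Both $\sup\beta$ and $\int_0^C\beta$ are then $O((s+L)L^2)$. Combining this with (8) and (9) gives $\mathbb EN\lesssim(s+1)L^{11/4}/\sigma$. ∎

### A.5 A random block with many migrations

Let $\kappa_0$ be a large absolute constant and let $D$ be sufficiently large. Take $\kappa_0D\le q\le4\kappa_0D$ and $\Lambda\ge20\sqrt{\log q}$. Consider the following data:

- independent Gaussian rows $r_j=(a_j,b_j,h_j)\in\mathbb R^D\times\mathbb R\times\mathbb R$, $j\le q$, with $\|\mathbb Er_j\|\le0.01$ and $\|\operatorname{Cov}r_j-I\|\le D^{-1/2}$;
- an independent vector $c\sim\mathcal N(\bar c,I/D)$ in $\mathbb R^D$, with $\|\bar c\|\le1$;
- a deterministic quadratic $R(z,u)$, strictly convex in $z$, with $\|\nabla_zR\|\le1/(100D)$ whenever $\|z\|\le6\Lambda$ and $|u|\le1$.

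For $u\in[-1,1]$, consider the program
$$\max_z\ c^\top z-R(z,u)\quad\text{subject to}\quad a_j^\top z+b_ju+h_j\le\Lambda\quad(j\le q). \tag{11}$$
Call the data *regular* if:

1. every row has $\|r_j\|\le2\sqrt D$ and $|b_j|,|h_j|\le\Lambda/4$;
2. $\max_ja_j^\top z\ge\|z\|/4$ for all $z$;
3. $\|c-\bar c\|\le2$.

For regular data, $z=0$ is feasible and every feasible point has norm at most $6\Lambda$. The optimal multipliers $\nu\ge0$ satisfy $\sum_j\nu_ja_j=c-\nabla_zR$. Taking the inner product with the solution gives $\|\nu\|_1\Lambda/2\le24\Lambda$. Thus
$$\|z\|\le6\Lambda,\qquad\|\nu\|_1\le48. \tag{12}$$

Let $Z$ count the pairs $(j,u)$, $|u|<1$, such that constraint $j$ is slack at the solution immediately on one side of $u$ and tight immediately on the other.

**Lemma 3.** $\mathbb E[Z\,\mathbf 1\{\text{regular}\}]\gtrsim D^{3/2}/\Lambda^4$.

*Proof.* Fix $j$ and omit that row. Let $\mathcal G$ be the event that the remaining data are regular and their row matrix has norm at most $2\sqrt q$. Then $\Pr(\mathcal G)\ge0.99$. For condition 2, symmetrization and contraction give, for $q-1$ standard Gaussian vectors,
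$$\mathbb E\sup_{\|z\|=1}\Big|\frac1{q-1}\sum_i(g_i^\top z)_+-\frac1{\sqrt{2\pi}}\Big|\le4\sqrt{\frac D{q-1}} .$$
Markov's inequality then suffices for large $\kappa_0$. The other conditions follow from standard Gaussian tail bounds.

On $\mathcal G$, the solution $z(u)$ of the reduced program is continuous and piecewise affine. Steps 1–3 show that, for each fixed $u$, it is usually a fast-moving vertex. Write $f_i=\Lambda-b_iu-h_i$, and let $A$ have rows $a_i$.

**Step 1: the solution is a vertex.** Let $\mathcal V$ be the event that the solution has exactly $D$ tight constraints, which are linearly independent and have positive multipliers. Call their index set $J$.

Fix rows satisfying conditions 1 and 2. The feasible polytope is almost surely simple, and the open normal cones $N_v$ of its vertices partition $\mathbb R^D$ up to a null set. The event $\mathcal V$ is the disjoint union of the events $c\in N_v+\nabla_zR(v,u)$. On $\|c-\bar c\|\le2$, a shift of length at most $1/(100D)$ changes the density of $c$ by a factor of at least $e^{-0.021}$. Summing over the vertices gives $\Pr(\mathcal V\cap\mathcal G)\ge0.95$.

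**Step 2: the basis is ill-conditioned.** Fix a candidate set $J$. Change variables from $(f_J,c)$ to $(z,\nu)$ by
$$f_J=A_Jz,\qquad c=A_J^\top\nu+\nabla_zR(z,u).$$
The Jacobian is $(\det A_J)^2$. The event that $\mathcal V$ holds with basis $J$ becomes
$$\{\nu>0,\ a_i^\top z<f_i\text{ for }i\notin J\},$$
which places no restriction on $A_J$.

For $i\in J$, let $e$ be a unit normal to the other rows of $A_J$, and put $Y_i=a_i^\top e$. Condition on all the remaining new variables, including the part of $a_i$ orthogonal to $e$. Then $Y_i$ has density proportional to $y^2e^{-U_i(y)}$. Here $U_i$ is the Gaussian negative log-density of $(a_i,f_i,c)$ along a line with direction $(e,e^\top z,\nu_ie)$.

The variable $\zeta_i=U_i'(Y_i)/\sqrt{U_i''}$ therefore has density proportional to $(\zeta-\zeta_*)^2\varphi(\zeta)$ for some $\zeta_*$. Its second moment is $(3+\zeta_*^2)/(1+\zeta_*^2)\le3$. Sum over $i$ and $J$ and apply Markov's inequality. Outside an event of probability $0.01$, $\mathcal V$ implies $\sum_{i\in J}\zeta_i^2\le300D$.

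The inverse covariance of $(a_i,f_i)$ is within $O(D^{-1/2})$ of $\operatorname{diag}(I,(1+u^2)^{-1})$. On $\mathcal G$, (12) then gives
$$|U_i'(Y_i)-Y_i|\lesssim\Lambda^2+D\nu_i,\qquad U_i''\lesssim\Lambda^2+D\nu_i^2 .$$
By Cauchy–Schwarz and $\|\nu\|_1\le48$, we obtain $\sum_{i\in J}|Y_i|\lesssim\Lambda^2D$. The $i$th column of $A_J^{-1}$ has norm $1/|Y_i|$, so Jensen's inequality yields
$$\|A_J^{-1}\|_F\gtrsim\sqrt D/\Lambda^2 .$$

**Step 3: the vertex moves quickly.** On $\mathcal V$, $\dot z=-A_J^{-1}b_J$. Both $\mathcal V$ and $J$ are determined by $(A,f,c)$. Given these, the $b_i$ are independent Gaussians of variance at least $1/3$.

Any Gaussian vector $X$ with $T=\operatorname{tr}\operatorname{Cov}X>0$ satisfies $\Pr(\|X\|^2\le\theta^2T)\le2\theta$. This follows from $\mathbb Ee^{-a\|X\|^2}\le(1+2aT)^{-1/2}$ with $a=1/(2\theta^2T)$. Hence, with probability at least $0.9$,
$$\mathcal G\text{ and }\mathcal V\text{ hold, and }\|\dot z(u)\|\gtrsim\sqrt D/\Lambda^2. \tag{13}$$

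**Step 4: restoring row $j$.** Put $\omega(u)=(z(u),u,1)$. Constraint $j$ is slack in the full program exactly when $r_j^\top\omega(u)<\Lambda$. If $\mathcal G$ holds and $r_j$ satisfies condition 1, the full data are regular.

Condition on the reduced data. On each affine piece of $\omega$, change variables from the intercept of $r_j^\top\omega(u)-\Lambda$ to its root. The expected number of strict sign changes, counted only when $r_j$ satisfies condition 1, is then
$$\int_{-1}^1p(u)\,\mathbb E\big[|r_j^\top\dot\omega|\,\mathbf 1\{\text{condition 1}\}\ \big|\ r_j^\top\omega=\Lambda\big]\,du, \tag{14}$$
where $p(u)$ is the density of $r_j^\top\omega(u)$ at $\Lambda$.

Suppose (13) holds at $u$. The $D$ tight rows give $\Lambda\sqrt D\le2\sqrt q\|\omega\|$, so $\|\omega\|\asymp\Lambda$. Thus $p(u)\gtrsim1/\Lambda$, and the conditioning shifts the mean of $r_j$ by $O(1)$. Condition 1 then fails with conditional probability at most $0.01$.

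The last coordinates of $\omega$ and $\dot\omega$ are $1$ and $0$. Hence the conditional standard deviation of $X=r_j^\top\dot\omega$ is $\gtrsim\|\dot\omega\|/\|\omega\|$. As $X$ is Gaussian, $\mathbb E|X|\ge\sqrt{\mathbb EX^2/3}$, while the failure event contributes at most $0.1\sqrt{\mathbb EX^2}$.

The integrand in (14) is therefore $\gtrsim\sqrt D/\Lambda^4$ whenever (13) holds. Take expectations, integrate over $u$, and sum over $j$. ∎

### A.6 Proof of Theorem 3

It suffices to use means of norm at most $5$. Dividing all examples by $5$ and multiplying $C$ by $25$ preserves $N$ and the relation $C=\sigma^{-2}$. Dividing the objective by $C$ and writing $\theta=t/C$, the path minimizes
$$\frac{\sigma^2}2\|w\|^2+\sum_{i\ge1}(1-x_i^\top w)_+-\theta x_0^\top w. \tag{15}$$

**Parameters.** For a large absolute constant $\kappa_1$, set
$$L=\log(1/\sigma),\quad\Lambda=20\sqrt L,\quad D=\lfloor n/(2\kappa_0)\rfloor,\quad\epsilon=\kappa_1\sigma L^4,\quad\gamma=\epsilon\sqrt D .$$
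Let $k$ be the largest integer with $T:=2^{-k-5}\ge100\gamma\Lambda$. Put $T_\ell=2^\ell T$ and $q=n-2k-2$. Choosing $\kappa$ large after $\kappa_1$ ensures
$$\epsilon D\le10^{-3},\qquad D\ge\Lambda^2,\qquad1\le k\le2L,\qquad\kappa_0D\le q\le4\kappa_0D .$$
Until the final count, implied constants do not depend on $\kappa_1$.

**The instance.** There are $k+2$ *folding coordinates*, with basis $e_*,e_0,\dots,e_k$, and $D$ *block coordinates*. We first choose the means at random. Draw independent $\xi_j=(a_j^0,b_j^0,h_j^0)\sim\mathcal N(0,I_{D+2})$ and $c^0\sim\mathcal N(0,I_D/D)$. The vectors $a_j^0$ and $c^0$ lie in the block coordinates.

| Example | Mean |
|---|---|
| forgotten | $e_k$ |
| pin | $e_*$ |
| fold $(\ell,\pm)$, $1\le\ell\le k$ | $(1+T_{\ell-1})e_*+e_{\ell-1}\mp e_\ell$ |
| anchor | $-\tfrac12e_*-\sum_{\ell=0}^{k-1}T_\ell e_\ell-\tfrac12e_k+\gamma c^0$ |
| block $j$, $1\le j\le q$ | $(1+\epsilon(\Lambda-h_j^0))e_*-D^{-1/2}(b_j^0e_0+a_j^0)$ |

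With probability at least $1/2$, the matrix with rows $g_i$ has norm at most $3\sqrt n$, and its entries in the folding coordinates are at most $\Lambda$ in absolute value. Fix such noise. Only $(\xi_j)$ and $c^0$ remain random.

**One sweep.** Fix $\varsigma\in\{\pm1\}^k$. For $|u|\le1$, define $\bar v(u)=(1,v_0,\dots,v_k)$ by
$$v_0=\gamma u,\qquad v_\ell=\varsigma_\ell(T_{\ell-1}+v_{\ell-1}).$$
By induction, $T/2\le\varsigma_\ell v_\ell\le T_\ell-T/2$ for $\ell\ge1$.

Let $\mathcal I$ consist of the pin and the folds $(\ell,\varsigma_\ell)$. Consider the affine slice
$$x_i^\top w=1\quad(i\in\mathcal I),\qquad x_0^\top w=v_k(u). \tag{16}$$
Let $\Gamma$ be the square matrix of folding coordinates of these $k+2$ examples, and let $\bar\Gamma$ be its noiseless version. Solving successively for the coordinates $*,k,k-1,\dots,0$ gives $\|\bar\Gamma^{-1}\|\lesssim L^2$. Since $\|\Gamma-\bar\Gamma\|\lesssim\sigma L^{3/2}$, also $\|\Gamma^{-1}\|\lesssim L^2$.

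With $\omega=(z,u,1)$, the slice is therefore parametrized by
$$w=(\bar v(u)+\Delta\omega,\ \gamma z),\qquad\Delta\omega=-\Gamma^{-1}\big[(\Gamma-\bar\Gamma)\bar v(u)+\sigma\gamma G'z\big],$$
where $G'$ is the noise of these examples in the block coordinates. Using $\gamma\sqrt n\lesssim1$, the linear map $\Delta$ satisfies
$$\|\Delta\|\lesssim\sigma L^4,\qquad\|\partial_z(\Delta\omega)\|\lesssim\sigma\gamma L^2\sqrt D. \tag{17}$$

On the slice, minimize $\frac{\sigma^2}2\|w\|^2-x_{\rm anchor}^\top w$ subject to $x_j^\top w\ge1$ for all block examples. We check that this is an instance of (11).

*Constraints.* Substitution gives $1-x_j^\top w=\epsilon(r_j^\top\omega-\Lambda)$, where
$$r_j=\xi_j+h_j^0\Delta^\top e_*+\gamma^{-1}b_j^0\Delta^\top e_0+o_j,\qquad\epsilon\,o_j^\top\omega=-(1+\epsilon\Lambda)e_*^\top\Delta\omega-\sigma g_j^\top w .$$
The linear form $\omega\mapsto\sigma g_j^\top w$ has norm $O(\sigma L)$. By (17), $r_j=(I+\Theta)\xi_j+o_j$, with deterministic $\Theta$ and $o_j$ satisfying
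$$\|\Theta\|\lesssim1/(\kappa_1\sqrt D),\qquad\|o_j\|\lesssim1/\kappa_1 .$$

*Objective.* Up to a function of $u$, the objective is $-\gamma^2(c^\top z-R)$, with $R=\sigma^2\|w\|^2/(2\gamma^2)$ and $c=c^0+\bar c$. By (17),
$$\|\bar c\|\lesssim\sigma L^2/\epsilon\le1/\kappa_1 .$$
For $\|z\|\le6\Lambda$, we have $\|w\|\lesssim1$ and $\|\partial_zw\|\lesssim\gamma$. Thus $\|\nabla_zR\|\lesssim\sigma^2/\gamma\le1/(\kappa_1D)$.

For large $\kappa_1$, all hypotheses of Lemma 3 hold. Regularity also implies $\|\xi_j\|\le3\sqrt D$, $|b_j^0|,|h_j^0|\le\Lambda$ and $\|c^0\|\le2$. In particular, all means then have norm at most $5$.

**The sweep lies on the deletion path.** Assume regularity, and let $w$ solve the program on the slice. We verify the optimality conditions of (15).

Without noise, the opposite fold $(\ell,-\varsigma_\ell)$ has margin $1+2|v_\ell|\ge1+T$. By (12) and (17), noise changes this by $O(\sigma L^4\Lambda)$, which is less than $T/4$. These examples therefore have margin above one. The same error estimate shows that the anchor has margin below one. Finally, $x_0^\top w=v_k\le1/32$.

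The block multipliers are $\alpha_j=\epsilon D\nu_j\ge0$, so $\sum_j\alpha_j\le48\epsilon D\le1/16$. Optimality on the slice provides real multipliers $\theta$ and $(\mu_i)$ for (16) such that
$$\sigma^2w=\theta x_0+x_{\rm anchor}+\sum_{i\in\mathcal I}\mu_ix_i+\sum_{j\text{ in block}}\alpha_jx_j. \tag{18}$$
It remains to show that $\theta$ and the $\mu_i$ lie in $(0,1)$.

The folding part of $\sum_j\alpha_j\bar x_j$ is $F_*e_*+F_0e_0$, with $0\le F_*\le1/8$ and $|F_0|\le48\gamma\Lambda\le T/2$. In the folding coordinates of (18), drop the noise and the left side. The resulting system has the solution
$$\mu_1=T-F_0,\qquad\mu_{\ell+1}=T_\ell+\varsigma_\ell\mu_\ell,\qquad\theta=\tfrac12+\varsigma_k\mu_k,$$
$$\mu_{\rm pin}=\tfrac12-F_*-\sum_{\ell=1}^k(1+T_{\ell-1})\mu_\ell .$$
By induction, $T/2\le\mu_\ell\le T_\ell-T/2$. Since $T_k=1/32$, both $\theta$ and $\mu_{\rm pin}$ lie in $[1/4,3/4]$.

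The dropped terms have norm $O(\sigma L^{3/2})$ at this solution, and $\|\Gamma^{-1}\|\lesssim L^2$. The true multipliers thus differ from these by $O(\sigma L^4)$, again less than $T/4$. They all lie in $(0,1)$, so $w=w(\theta C)$.

The trained model has either $\alpha_0=C$ or $m_0(\alpha_0)\ge1$. Since $m_0$ is nondecreasing and $m_0(\theta C)<1$, we have $0<\theta C<\alpha_0$.

**Counting.** Along the sweep, $m_0=v_k(u)$ is strictly monotone in $u$. Its ranges for different $\varsigma$ are disjoint intervals, because
$$\varsigma_\ell=\operatorname{sign}v_\ell,\qquad v_{\ell-1}=|v_\ell|-T_{\ell-1}$$
recover $\varsigma$ from $v_k$. As $m_0(t)$ is nondecreasing, different regular sweeps occupy disjoint time intervals, and each is traversed monotonically.

Every change counted by $Z_\varsigma$ therefore gives a distinct migration. Lemma 3 and the probability of the noise event yield
$$\mathbb E\big[N\,\mathbf 1\{\max_i\|\bar x_i\|\le5\}\big]\ \gtrsim\ 2^k\frac{D^{3/2}}{\Lambda^4}\ \gtrsim\ \frac{D}{\epsilon\Lambda^5}\ \gtrsim\ \frac n{\sigma L^7}.$$
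This expectation is over both the means and the noise. Hence some fixed choice of means, all of norm at most $5$, attains the bound in expectation over the noise alone. ∎
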